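# The Critical Wasserstein Order for Robust Optimization with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bounds of An and Gao for robust optimization of order $p$ assume that the joint law of the sample satisfies a transport inequality $T_p$ with the scaling of independent data. For $p>1$, the standard criteria for this inequality require trajectories to contract. We determine when stability alone is enough. Consider $X_{k+1}=b(X_k)+\xi_{k+1}$ with Gaussian noise and any measurable drift satisfying $|b(x)|\le\gamma|x|+B$, where $\gamma<1$. The inequality holds for every $p<2/(1+\gamma^2)$, and robust optimization then generalizes at a root-$n$ radius, up to logarithms. The threshold is sharp: at it the inequality can fail, and above it a polynomially larger radius can be necessary. For Lipschitz drifts we give a necessary and sufficient condition, which is the same for all $p<2$. Under that condition the constant at $p=2$ can still grow exponentially in $n$.

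## 1 Introduction

Suppose that a learner observes $n$ transitions $\hat z^i=(X_i,X_{i+1})$ of a stationary Markov chain on $\mathbb R^d$, with empirical distribution $\mathbb P_n$. The aim is to find a loss $f\in\mathscr F$ for which $\mathcal L^{\mathsf{true}}(f):=\mathbb E f(\hat z^1)$ is small. *Robust optimization* minimizes

$$\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho):=\sup\Big\{\frac1n\sum_{i=1}^nf(z^i):\ \frac1n\sum_{i=1}^n|z^i-\hat z^i|^p\le\varrho^p\Big\},\tag{RO}$$

and *Wasserstein robust optimization* minimizes

$$\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho):=\sup\big\{\mathbb E_{\mathbb P}f:\ \mathcal W_p(\mathbb P,\mathbb P_n)\le\varrho\big\}\ \ge\ \mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho).\tag{WO}$$

For $p\in[1,2]$, An and Gao [1] bound the true loss by these robust losses at a radius $\tilde O(n^{-1/2})$, up to a higher-order remainder. To obtain this radius for dependent data, they need the following hypothesis:

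$$\text{the law of }(X_1,\dots,X_n)\text{ satisfies }T_p(\tau n^{2/p-1}),\text{ with }\tau\text{ independent of }n.\tag{T}$$

Their one dependent example [1, Example 2] asserts (T) for $p=1$ when the transition kernel $K$ obeys

$$\int e^{\alpha_0|y|^2}K(x,dy)\le Ce^{\bar\beta|x|^2},\qquad\bar\beta<\alpha_0.\tag{M}$$

Some irreducibility must be added to (M). A chain that moves from $0$ to a uniform random sign, and from any other $x$ to $\operatorname{sgn}x$, satisfies (M). Started at $0$, the sum of its states has variance $n^2$, whereas (T) forces $O(n)$.

We ask which orders $p$ the stability condition (M) supports when the noise is nondegenerate. The basic model is

$$X_{k+1}=b(X_k)+\xi_{k+1},\qquad\xi_k\text{ i.i.d. }N(0,I_d),\tag{AR}$$

with $b$ measurable and locally bounded. Here (M) holds for some $\alpha_0>0$ exactly when

$$\gamma:=\limsup_{|x|\to\infty}\frac{|b(x)|}{|x|}<1.$$

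The answer is governed by the critical order

$$p_\gamma:=\frac2{1+\gamma^2}.$$

(i) Hypothesis (T) holds for every $p<p_\gamma$, with no continuity assumption on $b$ (Theorem 1). It can fail at $p_\gamma$ (Theorem 3).

(ii) For Lipschitz $b$ and $p<2$, (T) holds if and only if some iterate of $b$ has growth rate below one (Theorem 2). This does not extend to $p=2$ (Theorem 3).

(iii) The threshold is also statistical. A radius $\tilde O(n^{-1/2})$ suffices below $p_\gamma$ (Theorem 4). Above it, a radius of order $n^{-p_\gamma/(2p)}$, up to a logarithm, can be necessary (Theorem 5).

### Related Literature

*Transport inequalities for dependent data.* The coupling method originates with Marton [15]. The closest work is that of Djellout, Guillin and Wu [7], whose Question 2 asks for the appropriate condition under which the path law of a Markov chain satisfies $T_p$. Their Theorem 2.5 gives (T) when $K$ contracts $\mathcal W_p$; see also [3]. For $p=1$, their Theorem 2.11 requires the law of the whole future to be Lipschitz in the present state. A single jump of $b$ violates both conditions.

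Recent papers weaken global contraction to other conditions that compare two trajectories [16, 17, 19]. Ergodicity assumptions yield concentration for Hamming-type costs [5, 21]. One-dimensional spin systems with bilinear interaction satisfy log-Sobolev inequalities uniformly in their length [24]. We know of no earlier result that derives (T) for some $p>1$ from a growth condition on $b$, or that identifies a critical order.

*Robust optimization.* Root-$n$ guarantees for independent data appear in [9, 12], among others, and the framework for dependent data is that of [1]. Our lower bound exploits a region of very low density. Such regions are also known to slow the convergence of Gaussian-smoothed empirical measures [2].

*Techniques.* We borrow canonical paths [6], the absorption of a small variance term in a martingale decomposition [14], and the proof of Harris' theorem in [11]. We also use truncation of densities as in [4], and the comparison of Wasserstein distances with negative Sobolev norms [13, 20]. The new ingredient is Proposition 1, which requires no derivative of the kernel and retains the sharp exponent.

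## 2 Preliminaries

**Notations** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and $H$ for relative entropy. For $p\in(1,2)$, define $q$ and $r$ by

$$\frac1p+\frac1q=1,\qquad\frac1r=\frac1p-\frac12=\frac12-\frac1q.$$

Let $K_x=K(x,\cdot)$. The law of $(X_1,\dots,X_n)$ is $\mu_x^n$ when $X_0=x$, and $\mu^n$ when the chain is stationary. The $m$-th iterate of $b$ is $b^m$. Positive constants $c,C$ may change from line to line. They may depend on the kernel and on $p$, but never on $n$.

**Transport inequalities** Equip $(\mathbb R^d)^n$ with the metric $(\sum_j|x_j-y_j|^p)^{1/p}$, as in [1]. A law $\mu$ with finite $p$-th moment satisfies $T_p(\tau)$ if $\mathcal W_p^2(\mathbb Q,\mu)\le\tau H(\mathbb Q|\mu)$ for all $\mathbb Q$. This property passes to weak limits, and to $\ell$-Lipschitz images with constant $\ell^2\tau$ [7, Lemmas 2.1 and 2.2].

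**The chain** We need the noise to be Gaussian only to leading order.

**Assumption 1.** *The kernel has a Borel density $\kappa(x,y)$. There is a Borel map $b$ with $|b(x)|\le C(1+|x|)$ such that, for every $\varepsilon>0$,*

$$\big|\log\kappa(x,b(x)+v)+\tfrac12|v|^2\big|\le\varepsilon(|x|^2+|v|^2)+C_\varepsilon,\qquad\forall x,v\in\mathbb R^d.$$

In particular, $\kappa$ is bounded above and away from zero on bounded sets. Model (AR) satisfies the assumption. It continues to do so, with the same $b$, if a bounded measurable function of the state is added to the drift.

**Assumption 2.** *One of the following holds.*

*(R) $\gamma<1$ and $1<p<p_\gamma$.*

*(L) $1<p<2$, the map $b$ is Lipschitz, and $\limsup_{|x|\to\infty}|b^m(x)|/|x|<1$ for some $m$.*

**A Lyapunov function** In both cases we fix a $1$-Lipschitz function $U\ge c|\cdot|$, a Lipschitz map $a$, and numbers $\gamma_1\in(0,1)$ and $\alpha,\lambda>0$ such that

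$$U(b(x))\vee U(a(x))\le\gamma_1U(x)+C,\qquad\frac{\lambda r}q<\alpha<1-\gamma_1^2.\tag{1}$$

Under (R), take $U=|\cdot|$ and $a=0$, with $\gamma_1$ slightly above $\gamma$ and $\lambda$ slightly above $\gamma^2$. This is possible because $p<p_\gamma$ is equivalent to $\gamma^2r/q<1-\gamma^2$.

Under (L), take $a=b$ and $U=c\sum_{j=0}^{m-1}|b^j(\cdot)|$ with $c$ small. The identity $U(b(x))=U(x)-c|x|+c|b^m(x)|$ gives the first part of (1). Then choose $\alpha$ and $\lambda$ small.

We set

$$V=e^{\alpha U^2/2},\qquad L=\log V.$$

Note that $1+L(x)$ is comparable to $1+|x|^2$.

## 3 Sensitivity of a Trajectory to Its First Step

This section gives the two estimates from which (T) will follow. We write $\nabla_j$ for the gradient in the $j$-th state.

**Proposition 1.** *Let Assumptions 1 and 2 hold. There is $\theta\in(0,1)$ such that, for all $n$, all $y$ and all bounded Lipschitz $F$ on $(\mathbb R^d)^n$, under $\mu_y^n$,*

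$$\operatorname{Var}\big(\mathbb E[F\mid X_1]\big)^{1/2}\le C\,V(y)^{1/r}\sum_{j=1}^n\theta^j\|\nabla_jF\|_q.$$

The function $\mathbb E[F\mid X_1]$ may be discontinuous. The proof avoids differentiating it by deforming an initial piece of the trajectory while holding its endpoint fixed.

**Proposition 2.** *Let Assumptions 1 and 2 hold. There is $\sigma\in(0,1)$ with the following property. Let $\mathcal W_N$ be the $p$-Wasserstein distance for the norm $N(u)=(\sum_j\sigma^{-jp}|u_j|^p)^{1/p}$. If $gK_y$ is a probability measure and $h=H(gK_y|K_y)$, then for all $n$,*

$$\mathcal W_N\big(g(x_1)\mu_y^n,\ \mu_y^n\big)\le C\min\Big\{V(y)^{1/r}\sqrt h,\ \sqrt{1+L(y)+h}\Big\}.$$

Thus a change of entropy $h$ in one step can be realized by displacements of order $\sqrt h$ that decay geometrically along the trajectory.

## 4 Transport Inequalities for Markovian Data

Our main result needs only the growth rate of the drift.

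**Theorem 1.** *Let Assumption 1 hold with $\gamma<1$, and let $1\le p<2/(1+\gamma^2)$. The chain has a unique invariant law, and there is $\tau<\infty$ such that $\mu^n$ satisfies $T_p(\tau n^{2/p-1})$ for every $n$. The same holds for $\mu_x^n$, with $\tau$ depending on $x$.*

For model (AR) with $|b(x)|\le\gamma|x|+B$, the constant obtained for $\mu^n$ depends only on $d,p,\gamma$ and $B$.

**Theorem 2.** *Let Assumption 1 hold with $b$ Lipschitz. The following are equivalent.*

*(i) $\limsup_{|x|\to\infty}|b^m(x)|/|x|<1$ for some $m$.*

*(ii) The conclusions of Theorem 1 hold for every $p\in[1,2)$.*

*(iii) For some initial law, the law of $(X_1,\dots,X_n)$ satisfies $T_1(\tau_n)$ with $\liminf_n\tau_n/n^2=0$.*

For these kernels and $p<2$, this answers Question 2 of [7]. It also shows that a subquadratic $T_1$ constant improves automatically to the independent-data scaling at every order below two.

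Neither range of $p$ can be enlarged.

**Theorem 3.** *Consider (AR) with $d=1$.*

*(i) For every $\gamma\in(0,1)$ there is a piecewise affine $b$ with $|b(x)|\le\gamma|x|+1$ such that, for every $n\ge2$ and $p\in[p_\gamma,2]$, the law $\mu^n$ satisfies $T_p(\tau)$ for no finite $\tau$.*

*(ii) There is a Lipschitz $b$ with $|b(x)|\le|x|/2$ such that the best $T_2$ constant of $\mu^n$ is at least $c\,16^n$ for all large $n$.*

The value $p_\gamma$ has a simple interpretation. Reaching distance $R$ can have probability about $e^{-(1-\gamma^2)R^2/2}$. Suppose that the drift jumps there from $\gamma R$ to $-\gamma R$. A trajectory moved continuously across the jump must pass through a region of probability about $e^{-R^2/2}$. Inequality $T_p$ requires the first probability to be at most of the order of the second raised to the power $2/q$. This gives $2/q\le1-\gamma^2$, that is, $p\le p_\gamma$.

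**Example 1** (Threshold Autoregression). *Let $b(x)=A_{i(x)}x$, where $i(\cdot)$ is any measurable switching rule and $\|A_i\|\le\gamma<1$. Then (T) holds for $p<p_\gamma$, with a constant independent of the rule.*

**Example 2** (Bounded Feedback). *Let $X_{k+1}=AX_k+u(X_k)+\xi_{k+1}$, where $u$ is any bounded measurable policy. Assumption 1 holds with $b(x)=Ax$. For each $p<2$, (T) therefore holds if and only if the spectral radius of $A$ is less than one.*

## 5 Generalization Bounds for (Wasserstein) Robust Optimization

### 5.1 Below the Critical Order

Let $\mathscr F$ be a class of Borel losses $\mathbb R^{2d}\to[0,1]$. Let $\mathcal N_n$ be its covering number at scale $1/n$ in the supremum norm.

**Theorem 4.** *Let the chain be stationary. Suppose that the hypotheses of Theorem 1 hold, or that $1\le p<2$ and the conditions of Theorem 2 hold, and let $\tau$ be the resulting constant. For $t>0$, set*

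$$\varrho_n=\sqrt{8\tau/n}\,\Big(\sqrt{\log n}+\sqrt{t+\log\mathcal N_n}\Big).$$

*With probability at least $1-e^{-t}$, every $f\in\mathscr F$ satisfies*

$$\mathcal L^{\mathsf{true}}(f)\le\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho_n)+\frac3n\le\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho_n)+\frac3n.$$

Once (T) is available, this follows from Marton's concentration argument [15]. It also covers variation regularization. If $\nabla f$ is $(p-1)$-Hölder with constant $h$, Taylor's formula and Hölder's inequality bound $\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)$ by $\mathbb E_{\mathbb P_n}f+\varrho\|\nabla f\|_{L^q(\mathbb P_n)}+h\varrho^p$.

### 5.2 Above the Critical Order

**Theorem 5.** *Let $\gamma\in(0,1)$ and $p\in(p_\gamma,2]$. There are a stationary scalar chain (AR) with $|b(x)|=\gamma|x|$ and a constant $c>0$ with the following property. For infinitely many $n$, there is a deterministic, piecewise affine, $1$-Lipschitz loss $f_n:\mathbb R^2\to[0,1]$ such that, with probability at least $c$,*

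$$\mathcal L^{\mathsf{true}}(f_n)\ge\mathcal L^{\mathsf{wo}}_{n,p}\Big(f_n;\frac{n^{-p_\gamma/(2p)}}{\log n}\Big)+\frac{n^{-p_\gamma/2}}{\log n}.$$

The radius here is polynomially larger than $n^{-1/2}$. The gap is polynomially larger than both $1/n$ and $n^{-p/2}$. So above $p_\gamma$ the conclusion of Theorem 4 fails, for (WO) as well as (RO), even for classes with one element.

## 6 Concluding Remarks

For autoregressive data, the stability condition (M) supports the transport hypothesis of [1] exactly for the orders below $2/(1+\gamma^2)$. A Lipschitz drift extends this range to all $p<2$, and no further. Our constants depend on the dimension and on the behavior of the chain on a bounded set, and we have not optimized them. We also leave open whether a root-$n$ radius, up to logarithms, always suffices at $p=p_\gamma$.

# Supplementary Material

## A Auxiliary Results

**Lemma 1.** *Under Assumptions 1 and 2, there are $\beta,\rho,\delta_0\in(0,1)$ such that:*

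*(i) $KV\le CV^\beta$ and $\sup_jK^jV\le CV$.*

*(ii) If two copies of the chain are coupled maximally at each step, then*

$$D_j=\mathbf 1\{X_j\ne X_j'\}\big(1+L(X_j)+L(X_j')\big)$$

*satisfies $\mathbb ED_j\le C\rho^j\mathbb ED_0$. From every starting point, the chain converges in total variation to a unique invariant law.*

*(iii) For $0<\delta\le\delta_0$, the function $\psi_\delta=\log(1+\delta V)$ satisfies $\log Ke^{\psi_\delta}\le\beta\psi_\delta+C\delta$.*

*Proof.* (i) Choose $\gamma_2>\gamma_1$ with $\alpha<1-\gamma_2^2$. By (1) and Cauchy–Schwarz,

$$U(b(x)+v)^2\le\frac{\gamma_1^2}{\gamma_2^2}U(x)^2+\frac{(|v|+C)^2}{1-\gamma_2^2}.$$

Integrate $V(b(x)+v)$ using Assumption 1 with $\varepsilon$ small. This gives $KV\le CV^\beta\le V/2+C$, which can be iterated.

(ii) We follow [11]. Jensen's inequality gives $KL\le\beta L+C_1$. Let $x\ne x'$ and $S=L(x)+L(x')$. After one coupled step, the function $\mathbf 1\{x\ne x'\}(2+\varepsilon S)$ has expectation at most

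$$2\,\mathbb P(X_1\ne X_1')+\varepsilon(\beta S+2C_1).$$

Fix $S_0>0$ such that $\beta S+2C_1\le(1+\beta)S/2$ for $S\ge S_0$. For $S\le S_0$, the local lower bound on $\kappa$ gives $\mathbb P(X_1\ne X_1')\le1-c_1$. With $\varepsilon=c_1/(2C_1)$, the display is at most $\rho(2+\varepsilon S)$ in both cases, for some $\rho<1$. Iteration proves the bound. It follows that $K^j(x,\cdot)$ is Cauchy in total variation, with a limit independent of $x$.

(iii) We have $Ke^{\psi_\delta}\le1+C\delta V^\beta$. Also,

$$(1+z)^\beta-1\ge(2^\beta-1)\min(z,z^\beta),\qquad z\ge0.$$

Choose $V_0$ large and $\delta_0$ small. Where $V\ge V_0$, taking $z=\delta V$ gives $1+C\delta V^\beta\le(1+\delta V)^\beta$. Where $V<V_0$, the logarithm of $1+C\delta V^\beta$ is at most $C\delta V_0^\beta$. $\square$

The next lemma is a variant of [13, 20].

**Lemma 2.** *Let $1<p<2$, and let $N$ be a norm on a Euclidean space with dual norm $N_*$. Let $\mu,\nu$ have finite $p$-th moments, with $\mu$ absolutely continuous. Suppose that*

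$$\mathbb E_\nu F-\mathbb E_\mu F\le B\,\|N_*(\nabla F)\|_{L^q(\mu)}$$

*for all bounded Lipschitz $F$. Then $\mathcal W_N^p(\nu,\mu)\le B^p/(2-p)$.*

*Proof.* Let $F_t(x)=\inf_y\{F(y)+N(x-y)^p/(pt^{p-1})\}$. This function is bounded, Lipschitz and nonincreasing in $t$, and $\partial_tF_t=-N_*(\nabla F_t)^q/q$ almost everywhere [8, Section 3.3]. Put $e(t)=\mathbb E_\mu N_*(\nabla F_t)^q$. For $t\le1$,

$$\mathbb E_\nu F_1-\mathbb E_\mu F\le\mathbb E_\nu F_t-\mathbb E_\mu F\le Be(t)^{1/q}-\frac1q\int_0^te(s)\,ds.$$

Averaging over $t$ and applying Young's inequality gives

$$\mathbb E_\nu F_1-\mathbb E_\mu F\le\int_0^1\Big(Be(t)^{1/q}-\frac{1-t}qe(t)\Big)dt\le\frac{B^p}p\int_0^1(1-t)^{1-p}dt.$$

By Kantorovich duality, the supremum of the left side over $F$ is $\mathcal W_N^p/p$. $\square$

We also need the linearization of [18].

**Lemma 3.** *Let $1<p\le2$, with conjugate exponent $q$. If an absolutely continuous law $\mu$ on $\mathbb R^n$ satisfies $T_p(\tau)$, then every bounded Lipschitz $F$ satisfies*

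$$\operatorname{Var}_\mu F\le\tau\Big(\mathbb E_\mu\sum_j|\partial_jF|^q\Big)^{2/q}.$$

*Proof.* By mollification, assume that $F$ is centered with two bounded derivatives. Its first-order Taylor remainder is then at most $C_F\sum_j|y_j-x_j|^p$. For $\mathbb Q=(1+\varepsilon F)\mu$ we have $H(\mathbb Q|\mu)\le\varepsilon^2\operatorname{Var}F$, so $w:=\mathcal W_p(\mathbb Q,\mu)\le\varepsilon\sqrt{\tau\operatorname{Var}F}$. An optimal coupling gives

$$\varepsilon\operatorname{Var}F\le\Big(\mathbb E_\mu\sum_j|\partial_jF|^q\Big)^{1/q}w+C_Fw^p.$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. $\square$

## B Proofs for Section 3

### B.1 Proof of Proposition 1

By mollification, we may assume that $F$ is bounded with a bounded continuous gradient. Run the chain forever from $X_0=y$, and write $\mathbb E_j$ for expectation given $X_1,\dots,X_j$. Define

$$M_j=\mathbb E_jF,\qquad f_j=|\nabla_jF|,\qquad v_j=\big(\mathbb E_j(M_{j+1}-M_j)^2\big)^{1/2},$$

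with $f_j=0$ for $j>n$. For a ball $\mathcal B$ to be chosen in Lemma 5, define

$$u_j=\mathbf 1\{X_j\in\mathcal B\}\,\mathbb E_j|M_{j+1}-M_j|.$$

We must bound $v_0$. All constants in this subsection are independent of $y$ and $F$.

We regard $M_j$ and $u_j$ as functions of $(x_1,\dots,x_j)$, defined everywhere through the kernel. The law of the future after time $m$ depends only on $x_m$. Hence $M_m$ is continuously differentiable in its *first $m-1$* arguments, and

$$|\nabla_jM_m|\le\mathbb E_mf_j,\qquad j<m.\tag{2}$$

**Auxiliary paths.** Let $\zeta_1,\zeta_2,\dots$ be uniform on the unit ball, independent of each other and of the chain. For $k\ge1$ and $t\in[0,1]$, define $Y=Y^{k,t}$ by

$$Y_j=X_j\ \ (j<k),\qquad Y_k=tX_k+(1-t)\big(a(X_{k-1})+\zeta_k\big),\qquad Y_j=a(Y_{j-1})+\zeta_j\ \ (j>k).$$

Then $Y^{k,1}=Y^{k+1,0}$, and $Y^\circ:=Y^{1,0}$ is independent of the chain. Put $\bar U_k=U(X_{k-1})\vee U(X_k)$. By (1) and the Lipschitz property of $a$, there is a constant $A$ such that, for $j\ge k$,

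$$U(Y^{k,t}_j)\le C(1+\gamma_1^{j-k}\bar U_k),\qquad U(Y_j^\circ)\le C+\gamma_1^jU(y),\qquad|\partial_tY_j^{k,t}|\le A^j(1+\bar U_k).\tag{3}$$

**Lemma 4.** *There is a constant $A$ such that, for $k\le l$ and $0<t<1$, the density $\Lambda$ of the law of $Y^{k,t}_{\le l}$ with respect to $\mu_y^l$ satisfies*

$$\Lambda(Y^{k,t}_{\le l})\le A^le^{\lambda\bar U_k^2/2}\quad\text{almost surely}.$$

*For $Y^\circ$, the same bound holds with $U(y)$ in place of $\bar U_k$.*

*Proof.* The logarithm of $\Lambda$ is a sum of logarithms of ratios of conditional densities. Steps before $k$ contribute zero. By Assumption 1, a step from $x$ to $a(x)+\zeta_j$ contributes at most

$$\tfrac12|b(x)-a(x)|^2+\varepsilon|x|^2+C_\varepsilon.\tag{4}$$

For step $k$, put

$$x=X_{k-1},\qquad\xi=X_k-b(x),\qquad w=t\xi+(1-t)\zeta_k,\qquad e=\frac{(|w|-(1-t))_+}t.$$

Any representation $w=tv+(1-t)\zeta$ with $|\zeta|\le1$ has $|v|\ge e$. In particular, $e\le|\xi|\le C(1+\bar U_k)$.

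The conditional density of $Y_k$ is a convolution. At the realized point, it is at most $2^d\sup_{|v|\ge e}\kappa(x,b(x)+v)$ if $t\ge1/2$, and at most $C\int_{|v|\ge e}\kappa(x,b(x)+v)\,dv$ if $t<1/2$. In either case its logarithm is at most $-e^2/2+\varepsilon\bar U_k^2+C_\varepsilon$. Moreover,

$$|Y_k-b(x)|^2\le\big(te+(1-t)(1+|b(x)-a(x)|)\big)^2\le te^2+(1-t)\big(1+|b(x)-a(x)|\big)^2.$$

By the lower bound on $\kappa$, step $k$ therefore contributes at most

$$\tfrac{1-t}2|b(x)-a(x)|^2+\varepsilon\bar U_k^2+C_\varepsilon,\tag{5}$$

where $\varepsilon>0$ is again arbitrary.

Under (R), we have $a=0$, $|Y_k|^2\le t|X_k|^2+1$, and $|Y_j|\le1$ for $j>k$. The sum of (5) and the terms (4) is then at most

$$\tfrac{\gamma^2}2\big((1-t)|X_{k-1}|^2+t|X_k|^2\big)+C\varepsilon\bar U_k^2+C_\varepsilon l.$$

This suffices because $\lambda>\gamma^2$.

Under (L), we have $a=b$, and (3) gives $\sum_{j=k}^l|Y_j|^2\le C(\bar U_k^2+l)$. The sum is at most $C\varepsilon\bar U_k^2+C_\varepsilon l$, which suffices because $\lambda>0$.

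For $Y^\circ$, only terms of the form (4) occur, and the same estimates apply. $\square$

**Lemma 5.** *The ball $\mathcal B$ can be chosen so that, for every $y$,*

$$v_0\le CV(y)^{1/r}\sum_{j\ge1}2^{-j}\big(\|f_j\|_q+\|u_j\|_q\big).$$

*Proof.* Let $\eta>0$ be small, to be chosen last. Constants $C$ may depend on $\eta$. Constants $A$ may change from line to line but do not depend on $\eta$. By (1), we can fix $\omega<1$ with $\lambda r/q<\omega\alpha$.

*Step 1: a return time.* Set

$$Z_0=U(y),\qquad Z_k=U(X_k)\vee\gamma_1Z_{k-1},\qquad W_k=e^{\alpha Z_k^2/2}.$$

Lemma 1 gives $\mathbb E_kW_{k+1}\le CW_k^\beta+W_k^{\gamma_1^2}$. This is always at most $CW_k$, and for a suitable $R=R(\eta)$ it is at most $\eta W_k$ when $Z_k>R$. Let $T=\min\{k\ge2:Z_k\le R\}$. Then

$$\mathbb P(T\ge m)\le\mathbb E[W_m\mathbf 1\{T\ge m\}]\le C\eta^mV(y),\qquad m\ge2.\tag{6}$$

Define

$$E_m=\{T\ge m,\ Z_{m-1}\le R/\gamma_1\},\qquad j_0=\min\{j\ge1:\gamma_1^jU(y)\le R/\gamma_1\}.$$

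The event $E_m$ is determined by $X_{<m}$, contains $\{T=m\}$, and is empty unless $m>j_0$. On $E_m$ we have $\gamma_1^{m-1-k}\bar U_k\le R/\gamma_1^2$ for all $k<m$. By (3), there is a ball $\mathcal B$, independent of $y$ and $m$, that contains

- $X_T$;
- $Y_j^\circ$ for all $j\ge j_0$;
- $Y_{m-1}^{k,t}$ for all $k<m$ and all $t$, on $E_m$. This includes $X_{m-1}$.

*Step 2: decomposition.* Let $\Xi=M_{j_0}(Y^\circ_{\le j_0})$, which is independent of the chain. Optional stopping gives $M_1-\mathbb E\Xi=\mathbb E[M_T-\Xi\mid X_1]$.

Let $\chi$ be uniform on $\mathcal B$ and independent of everything else. Since $\kappa\le C$ on $\mathcal B^2$, integrating out $X_m$ on $\{T=m\}$ yields

$$|M_1-\mathbb E\Xi|\le C\sum_{m>j_0}\mathbb E\big[\mathbf 1_{E_m}|M_m(X_{<m},\chi)-\Xi|\ \big|\ X_1\big].$$

As $v_0\le\|M_1-\mathbb E\Xi\|_2$, we obtain $v_0\le C\sum_{m>j_0}(I_m+J_m)$, where

$$I_m=\big\|\mathbf 1_{E_m}\big(M_m(X_{<m},\chi)-M_m(Y^\circ_{<m},\chi)\big)\big\|_2,\qquad J_m=\mathbb P(E_m)^{1/2}\,\mathbb E|M_m(Y^\circ_{<m},\chi)-\Xi|.$$

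*Step 3: the term $I_m$.* For $k=1,\dots,m-1$, the paths $Y^{k,t}_{<m}$ join $Y^\circ_{<m}$ to $X_{<m}$. Therefore

$$I_m\le\sum_{k\le j<m}\int_0^1\big\|\mathbf 1_{E_m}\,|\partial_tY_j^{k,t}|\,|\nabla_jM_m|(Y^{k,t}_{<m},\chi)\big\|_2\,dt.$$

Let $\tilde\Lambda$ be the density of the law of $(Y^{k,t}_{<m},\chi)$ with respect to $\mu_y^m$, evaluated at that vector. On $E_m$ the last step stays in $\mathcal B$, so Lemma 4 gives $\tilde\Lambda\le CA^me^{\lambda\bar U_k^2/2}$. By Hölder's inequality, the integrand is at most

$$\big\|\mathbf 1_{E_m}|\partial_tY_j^{k,t}|\,\tilde\Lambda^{1/q}\big\|_r\cdot\big\|\tilde\Lambda^{-1/q}\,|\nabla_jM_m|(Y^{k,t}_{<m},\chi)\big\|_q.$$

The second factor is at most $\|f_j\|_q$, by a change of measure and (2). By (3), (6) and Lemma 1(i), the $r$-th power of the first factor is at most

$$CA^m\,\mathbb E\big[\mathbf 1\{T\ge m\}e^{\omega\alpha\bar U_k^2/2}\big]\le CA^m\,\mathbb P(T\ge m)^{1-\omega}V(y)^\omega\le CA^m\eta^{(1-\omega)m}V(y).$$

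Hence

$$I_m\le CA^m\eta^{(1-\omega)m/r}V(y)^{1/r}\sum_{j=1}^{m-1}\|f_j\|_q.$$

*Step 4: the term $J_m$.* Write $M_m(Y^\circ_{<m},\chi)-\Xi$ as the sum of the increments $M_{j+1}-M_j$ along this path, for $j_0\le j<m$. Each of these steps goes from $\mathcal B$ to $\mathcal B$, so its conditional density is at most $C\kappa(Y_j^\circ,\cdot)$. Together with Jensen's inequality and Lemma 4, this gives

$$\mathbb E|M_m(Y^\circ_{<m},\chi)-\Xi|\le C\sum_{j=j_0}^{m-1}\mathbb E\,u_j(Y^\circ_{\le j})\le CA^me^{\lambda U(y)^2/(2q)}\sum_{j=1}^{m-1}\|u_j\|_q.$$

The exponential is at most $V(y)^{\omega/r}$. Also $\mathbb P(E_m)^{1/2}\le\mathbb P(T\ge m)^{(1-\omega)/r}$. By (6), $J_m$ obeys the same bound as $I_m$, with $u_j$ in place of $f_j$.

Finally, choose $\eta$ so that $A\eta^{(1-\omega)/r}\le1/2$, and sum over $m$. $\square$

**Lemma 6.** *For $y\in\mathcal B$ and $m\ge2$,*

$$u_0\le C_m\sum_{j=1}^{m-1}\|f_j\|_2+C\rho^{m/2}\sum_{i=0}^{m-1}\|v_i\|_2,$$

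*where $C$ does not depend on $m$.*

*Proof.* Let $S$ be $\operatorname{sgn}(M_1-M_0)$ minus its mean, and let $G=M_m-M_0$. Then

$$|S|\le2,\qquad u_0=\mathbb E[SG],\qquad\|G\|_2\le\sum_{i<m}\|v_i\|_2.$$

By Lemma 1(i), there is $R_m$ such that $\Omega=\{\max_{1\le j\le m}|X_j|\le R_m\}$ has probability at least $1-\rho^m$ for all $y\in\mathcal B$. Let $\mathcal G$ be the $\sigma$-field generated by $X_m$ and $\Omega$, and put $\tilde S=\mathbf 1_\Omega\mathbb E[S\mid\mathcal G]$. Then

$$\mathbb E[SG]=\mathbb E[SG\mathbf 1_{\Omega^c}]+\mathbb E\big[S(G-\mathbb E[G\mid\mathcal G])\mathbf 1_\Omega\big]+\mathbb E[\tilde SG].$$

The first term is at most $2\rho^{m/2}\|G\|_2$.

Given $X_m$ and $\Omega$, the vector $X_{<m}$ lies in a product of balls. Its density there is bounded above and below by positive constants depending on $m$. The Poincaré inequality on this bounded convex set, together with (2), bounds the second term by $C_m\sum_{j<m}\|f_j\|_2$.

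For the third term, let $|\phi|\le1$. Since $\mathbb ES=0$, Lemma 1(ii) gives

$$\mathbb E[S\phi(X_m)]=\mathbb E\big[S\big(K^{m-1}\phi(X_1)-K^{m-1}\phi(0)\big)\big]\le C\rho^m.$$

Hence $\|\tilde S\|_1=\sup_\phi\mathbb E[S\mathbf 1_\Omega\phi(X_m)]\le C\rho^m$. As $|\tilde S|\le2$, we get $\|\tilde S\|_2\le C\rho^{m/2}$. Cauchy–Schwarz finishes the proof. $\square$

**Conclusion of the proof.** Freezing the first $k$ arguments of $F$ shows that Lemmas 5 and 6 hold at every time $k$, with conditional norms and with $X_k$ in place of $y$.

First let $y\in\mathcal B$. Apply Lemma 5 at time $i$, followed by Hölder's inequality and $\mathbb EV(X_i)\le C$. This gives

$$\|v_i\|_2\le C\sum_{j\ge1}2^{-j}\big(\|f_{i+j}\|_q+\|u_{i+j}\|_q\big).$$

Substituting in Lemma 6,

$$u_0\le C_m\sum_{j\ge1}2^{-j}\|f_j\|_q+\sum_{j\ge1}w_j\|u_j\|_q,\qquad w_j=C\rho^{m/2}\sum_{0\le i<m\wedge j}2^{i-j}.\tag{7}$$

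For $y\notin\mathcal B$, (7) holds because $u_0=0$.

We have $\sum_jw_j=Cm\rho^{m/2}$. Fix $m$ so that this is at most $1/4$. Then fix $\theta\in(1/2,1)$ with $\sum_jw_j\theta^{-j}\le1/2$.

Now let $y$ be arbitrary. Apply (7) at time $k$, take $L^q$ norms, multiply by $\theta^k$, and sum over $k\ge1$:

$$\sum_{k\ge1}\theta^k\|u_k\|_q\le C\sum_{k\ge1}\theta^k\|f_k\|_q+\frac12\sum_{k\ge1}\theta^k\|u_k\|_q.$$

The sums are finite because $u_k=0$ for $k\ge n$. Absorb the last term into the left side and insert the result in Lemma 5. $\square$

### B.2 Proof of Proposition 2

Choose $\sigma$ with $\theta\vee\sqrt\rho<\sigma<1$, and write $\mu=\mu_y^n$. For two probability densities $g,g'$ with respect to $K_y$, set

$$J(g,g')=\int|g-g'|(1+L)\,dK_y.$$

Couple the first states maximally and continue as in Lemma 1(ii). Both $\mathbb E|X_j-X_j'|^2$ and $\mathbb E|X_j-X_j'|^p$ are then at most $C\rho^jJ(g,g')$. Therefore

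$$\mathcal W_N(g\mu,g'\mu)\le C\min\{J(g,g')^{1/2},\ J(g,g')^{1/p}\}.\tag{8}$$

The entropy inequality gives $\int gL\,dK_y\le h+\log KV(y)$. So $J(g,1)\le C(1+L(y)+h)$, which proves the second bound of the proposition. When $h\ge1$, the second bound implies the first.

Now let $h<1$. Put

$$g_2=(g-2)_+,\qquad e=\int g_2\,dK_y,\qquad\bar g=(g\wedge2)+e.$$

The elementary inequality

$$\big((s\wedge2)-1\big)^2+(s-2)_+(1+\log s)\le C(s\log s-s+1)$$

shows that $e$, $\int g_2\log g_2\,dK_y$ and $\int(\bar g-1)^2dK_y$ are all at most $Ch$. If $e>0$, the entropy inequality for the density $g_2/e$ gives

$$\int g_2L\,dK_y\le Ch+e\log(1/e)+e\log KV(y).$$

Since $e\log(1/e)\le Ce^{p/2}$, we obtain $J(g,\bar g)\le C(1+L(y))h^{p/2}$. By (8),

$$\mathcal W_N(g\mu,\bar g\mu)\le C(1+L(y))^{1/p}\sqrt h\le CV(y)^{1/r}\sqrt h.$$

Next, Cauchy–Schwarz, Proposition 1 and Hölder's inequality in $j$ give

$$\mathbb E_{\bar g\mu}F-\mathbb E_\mu F\le C\sqrt h\,V(y)^{1/r}\sum_j\theta^j\|\nabla_jF\|_q\le C\sqrt h\,V(y)^{1/r}\|N_*(\nabla F)\|_q.$$

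Here $N_*(v)^q=\sum_j\sigma^{jq}|v_j|^q$, and we used $\theta<\sigma$. Lemma 2 bounds $\mathcal W_N(\bar g\mu,\mu)$ by $CV(y)^{1/r}\sqrt h$. The triangle inequality completes the proof. $\square$

## C Proofs for Section 4

### C.1 Proofs of Theorems 1 and 2

**Sufficiency.** Let Assumptions 1 and 2 hold. Fix $x$ and allow constants to depend on it. We show that every $\mathbb Q$ of finite entropy admits a coupling $Y\sim\mathbb Q$, $X\sim\mu_x^n$ with

$$\sum_{j=1}^n\|X_j-Y_j\|_p^2\le\tau H(\mathbb Q|\mu_x^n).\tag{9}$$

Since $\|\cdot\|_1\le\|\cdot\|_p$, this also covers $p=1$.

Set $Y_0=x$. Let $h_k$ be the entropy of the conditional law of $Y_k$ given $Y_{<k}$, relative to $K_{Y_{k-1}}$. Put $\epsilon_k^2=\sum_{i\le k}\beta^{k-i}\mathbb Eh_i$. By the chain rule,

$$\sum_k\epsilon_k^2\le\frac{H(\mathbb Q|\mu_x^n)}{1-\beta}.$$

For $\delta\le\delta_0$, the entropy inequality and Lemma 1(iii) give $\mathbb E\psi_\delta(Y_k)\le\mathbb Eh_k+\beta\,\mathbb E\psi_\delta(Y_{k-1})+C\delta$. Iterating, with $\psi_\delta(x)\le\delta V(x)$,

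$$\mathbb E\psi_\delta(Y_{k-1})\le C(\epsilon_k^2+\delta).\tag{10}$$

Define

$$\Delta_k=\min\big\{V^{1/r}\sqrt{h_k},\ \sqrt{1+L+h_k}\big\},$$

with $V$ and $L$ evaluated at $Y_{k-1}$. We claim that $\|\Delta_k\|_p\le C\epsilon_k$. This is trivial if $\epsilon_k=0$. Note that $L\le\psi_\delta+\log(1/\delta)$. If $\epsilon_k^2\ge\delta_0$, the claim follows from the second term of the minimum and (10) with $\delta=\delta_0$.

Otherwise take $\delta=\epsilon_k^2$. Then (10) gives

$$\mathbb E[V\mathbf 1\{\delta V\le1\}]\le C,\qquad\mathbb P(\delta V>1)\le C\delta.$$

On $\{\delta V\le1\}$, use the first term of the minimum and Hölder's inequality with $1/p=1/r+1/2$. On the complement, use the second term. We get

$$\|\Delta_k\|_p\le C\epsilon_k+C\sqrt{1+\log(1/\delta)}\ \delta^{1/p}\le C\epsilon_k,$$

because $p<2$. This proves the claim.

Let $\mathbb Q^k$ be the law that follows $\mathbb Q$ for $k$ steps and the kernel $K$ afterwards. Thus $\mathbb Q^0=\mu_x^n$ and $\mathbb Q^n=\mathbb Q$. Couple $\mathbb Q^{k-1}$ and $\mathbb Q^k$ by making their first $k-1$ states equal and coupling the rest optimally for $\mathcal W_N$. The optimal couplings can be selected measurably [23, Corollary 5.22].

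Glue these couplings to obtain $X^0,\dots,X^n$ with $X^k\sim\mathbb Q^k$. By Proposition 2 and the claim,

$$\|X_j^n-X_j^0\|_p\le\sum_{k\le j}\|X_j^k-X_j^{k-1}\|_p\le C\sum_{k\le j}\sigma^{j-k}\epsilon_k.$$

Young's convolution inequality in $\ell^2$ gives (9). Hölder's inequality in $j$ turns (9) into $T_p(\tau n^{2/p-1})$.

For the stationary chain, let $\nu_l$ be the law of $(X_{l+1},\dots,X_{l+n})$ when $X_0=0$. Given $\mathbb Q\ll\nu_l$, reweight $\mu_0^{l+n}$ by $d\mathbb Q/d\nu_l$. The reweighted law has entropy $H(\mathbb Q|\nu_l)$ relative to $\mu_0^{l+n}$. Apply (9) and discard the first $l$ terms. This shows that $\nu_l$ satisfies $T_p(\tau n^{2/p-1})$. By Lemma 1(ii), $\nu_l\to\mu^n$, so $\mu^n$ satisfies the same inequality.

This proves Theorem 1, and (i)$\Rightarrow$(ii) in Theorem 2. The implication (ii)$\Rightarrow$(iii) is immediate.

**Necessity.** Assume (iii). Fix $n\ge2$ with $\sqrt{\tau_n}\le(n-1)/2$, and call the corresponding path law $\mu$. Constants may now depend on this $n$.

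Let $\mathbb Q_y$ be the product of the uniform laws on the unit balls centered at $y,b(y),\dots,b^{n-1}(y)$, and let $|y|\to\infty$. The initial law charges some bounded set. By Assumption 1, the first step therefore contributes at most $(\frac12+o(1))|y|^2$ to $H(\mathbb Q_y|\mu)$. In each later step, $|x_{j+1}-b(x_j)|$ is bounded and $|x_j|=O(|y|)$, so the contribution is $o(|y|^2)$. Consequently,

$$\sum_{j=0}^{n-1}|b^j(y)|-O(1)\le\mathcal W_1(\mathbb Q_y,\mu)\le\big(\sqrt{\tau_n/2}+o(1)\big)|y|.$$

It follows that every $y$ has some $j\in\{1,\dots,n-1\}$ with $|b^j(y)|\le|y|/2+C$. Apply this repeatedly, using $|b(x)|\le C(1+|x|)$ for the last incomplete block. We obtain $|b^m(y)|\le C2^{-m/n}|y|+C$ for all $m$ and $y$, which gives (i). $\square$

### C.2 Proof of Theorem 3(i)

For $\iota\in\{0,1\}$, define

$$b_\iota(x)=\operatorname{sgn}(x)(-1)^{\lfloor|x|\rfloor}(\gamma|x|+\iota).$$

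Let $[s]$ denote $s$ clipped to $[-1,1]$. For a large odd integer $R$, set

$$F_R(x_1,x_2)=\tfrac12+\tfrac12\big[R(x_1-R)-[Rx_2]\big],$$

$$\Gamma_R=\big\{|x_1-R|\le2/R,\ \ |x_2-b_\iota(x_1)|\ge\gamma R+\iota-3/R\big\}.$$

The function $F_R$ is $R$-Lipschitz, and

$$F_R=\mathbf 1\{x_1\ge R\}\quad\text{outside }\Gamma_R.\tag{11}$$

This is clear when $|x_1-R|>2/R$. If $x_1\in[R,R+2/R]$, then $b_\iota(x_1)\le-\gamma R-\iota$, so a point outside $\Gamma_R$ has $x_2<-1/R$ and $F_R=1$. If $x_1\in[R-2/R,R)$, then $b_\iota(x_1)\ge\gamma R+\iota-2/R$, so such a point has $x_2>1/R$ and $F_R=0$. In particular, $\nabla F_R=0$ almost everywhere outside $\Gamma_R$.

Take $b=b_1$. Since $b$ is odd, the invariant density $\pi$ is even. Put $m_R=\pi([R+2/R,\infty))$. We need two facts about it.

First, $|s+\xi|$ is stochastically increasing in $|s|$, and $|b(x)|\ge\gamma|x|$. So the stationary $|X_1|$ dominates the absolute value of a $N(0,1/(1-\gamma^2))$ variable, and

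$$m_R\ge cR^{-1}e^{-(1-\gamma^2)R^2/2}.$$

Second, $\pi(x)e^{x^2/2}=c\,\mathbb E[\cosh(xb(X_0))e^{-b(X_0)^2/2}]$ is nondecreasing for $x\ge0$. Shifting by $4/R$ gives $\pi(|x-R|\le2/R)\le Cm_R$. The Gaussian tail of the noise then yields

$$\mu^2(\Gamma_R)\le Cm_Re^{-\gamma^2R^2/2-\gamma R}.$$

Suppose that $\mu^n$ satisfies $T_p$ for some $n\ge2$ and $p\ge p_\gamma$. Then $\mu^2$ satisfies $T_{p_\gamma}$, for which $2/q=1-\gamma^2$. Since $\operatorname{Var}F_R\ge m_R/2$, Lemma 3 gives

$$m_R^{\gamma^2}\le CR^2e^{-(1-\gamma^2)(\gamma^2R^2/2+\gamma R)}.$$

The lower bound on $m_R$ now implies $e^{\gamma(1-\gamma^2)R}\le CR^3$. This is false for large $R$. $\square$

### C.3 Proof of Theorem 3(ii)

For $j\ge0$, define

$$\phi(s)=4^{j-1}+64(s-4^j)\quad\text{on }I_j=\{s:|s-4^j|\le4^{j-4}\}.$$

Let $\phi$ vanish to the left of $I_0$, and interpolate affinely between consecutive intervals. Then $\phi$ is $64$-Lipschitz, and $0\le\phi(s)\le s/2$ for $s\ge0$. Take $b(x)=-\phi(|x|)$.

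Let $\varphi$ be the standard normal density. The invariant density is $\pi(x)=\varphi(x)\,\mathbb Ee^{xb(X_0)-b(X_0)^2/2}$. Since $b\le0$ and $b$ vanishes near $0$, we have $c\varphi\le\pi\le\varphi$ on $[0,\infty)$.

Use the coordinates $z_1=x_1$ and $z_k=-x_k$ for $k\ge2$. On the positive orthant, the density of $\mu^n$ is within a constant factor of

$$\varphi(z_1)\prod_{k\ge2}\varphi\big(z_k-\phi(z_{k-1})\big).$$

Set

$$t=4^{n-4},\qquad z_k=4^{2n+1-k}-4^{2n-3-3k}+w_k,\qquad\eta_k=4^{2n+3-3k}(1-4^{-6}),$$

and $w_0=0$. On the cube $|w|_\infty\le2t$, each $z_k$ lies in $I_{2n+1-k}$. The arguments of $\varphi$ above then equal $\eta_k+e_k$, where $e_k=w_k-64w_{k-1}$. Since $\eta_{k-1}=64\eta_k$, the cross terms telescope:

$$\Big|\sum_k\eta_ke_k\Big|=|\eta_nw_n|\le1.$$

Let $\nu$ be the law of $w$ under which the $e_k$ are independent standard normals. On the cube, $\mu^n$ is thus comparable to a multiple of $\nu$, with constants independent of $n$.

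We have $w_k=64^{k-n}w_n-\sum_{j>k}64^{k-j}e_j$. So $|w|_\infty\le t$ whenever $|w_n|\le t/2$ and all $|e_j|\le t/2$. Šidák's inequality [22] states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. For large $n$, it gives

$$\nu(|w|_\infty\le t)\ge\tfrac12\nu(|w_n|\le t/2)\ge\tfrac18\nu(|w_n|\le2t)\ge\tfrac18\nu(|w|_\infty\le2t).$$

Hence $\mu^n(|w|_\infty\le t)\ge c\,\mu^n(|w|_\infty\le2t)$. The larger cube has mass at most $\pi([0,\infty))\le1/2$.

Apply Lemma 3 with $p=2$ to $F=1\wedge(2-|w|_\infty/t)_+$. Any $T_2$ constant $\tau_n$ must satisfy

$$\tfrac12\mu^n(|w|_\infty\le t)\le\operatorname{Var}F\le\tau_nt^{-2}\mu^n(|w|_\infty\le2t).$$

Therefore $\tau_n\ge ct^2=c'16^n$. $\square$

## D Proofs for Section 5

### D.1 Proof of Theorem 4

The map from $n+1$ states to their $n$ transitions is $2^{1/p}$-Lipschitz. So the law $\mu$ of the sample satisfies $T_p(8\tau n^{2/p-1})$.

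Fix $f\in\mathscr F$ and let

$$E=\Big\{z:\ \frac1n\sum_if(z^i)\ge\mathcal L^{\mathsf{true}}(f)-\frac1n\Big\}.$$

The sample average lies in $[0,1]$ and has mean $\mathcal L^{\mathsf{true}}(f)$, so $\mu(E)\ge1/n$. Let $E'$ be the set of samples at distance at least $n^{1/p}\varrho_n$ from $E$. If $\mu(E')>0$, the triangle inequality gives

$$n^{1/p}\varrho_n\le\mathcal W_p\big(\mu(\cdot|E),\mu(\cdot|E')\big)\le n^{1/p}\sqrt{8\tau/n}\,\Big(\sqrt{\log n}+\sqrt{\log(1/\mu(E'))}\Big).$$

Thus $\mu(E')\le e^{-t}/\mathcal N_n$. Outside $E'$, the uncertainty set of (RO) meets $E$, so $\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho_n)\ge\mathcal L^{\mathsf{true}}(f)-1/n$.

Take a union bound over a $1/n$-net of $\mathscr F$. Both losses are $1$-Lipschitz in the supremum norm, so passing from the net to $\mathscr F$ adds $2/n$. $\square$

### D.2 Proof of Theorem 5

Take $b=b_0$ from Section C.2. The sequence $(|X_i|)$ has the law of $(|G_i|)$, where $(G_i)_{i\in\mathbb Z}$ is the stationary Gaussian chain $G_{i+1}=\gamma G_i+\xi_{i+1}$. For large odd $R$, set

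$$n=\big\lceil e^{(1+\gamma^2)R^2/2}\big\rceil,\qquad m=\mathbb P(|G_1|\ge R),\qquad S=\sum_{i=1}^n\mathbf 1\{|X_i|\ge R\}.$$

Then $m\asymp R^{-1}e^{-(1-\gamma^2)R^2/2}$, so $nm\to\infty$ and $\sqrt{m/n}\asymp R^{-1/2}e^{-R^2/2}$.

*Step 1: the count falls below its mean.* We show that

$$\mathbb P\big(S\le nm-c\sqrt{nm}\big)\ge c.\tag{12}$$

We may compute with $G$ in place of $X$. Gebelein's inequality [10] states that functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves. It gives $\operatorname{Var}S\le Cnm$.

Given the even-indexed $G_i$, the odd-indexed ones are independent. Resample them conditionally to obtain a second count $S'$, and let $J$ be the number of indicators that change. The conditional law of $G_i$ depends on its neighbors only through its conditional mean. The correlation of $G_i$ with that mean is a constant less than one. By Gebelein's inequality again, each odd indicator changes with probability at least $cm$, so $\mathbb EJ\ge cnm$.

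Also $J\le S+S'$, so $\mathbb EJ^2\le C(nm)^2$. The changes have independent symmetric signs. The inequalities of Khintchine and Hölder therefore give

$$4\,\mathbb E(nm-S)_+\ge\mathbb E|S-S'|\ge c\,\mathbb E\sqrt J\ge c\,\frac{(\mathbb EJ)^{3/2}}{(\mathbb EJ^2)^{1/2}}\ge c\sqrt{nm}.$$

The Paley–Zygmund inequality, applied to $(nm-S)_+$, proves (12).

*Step 2: the adversary cannot make up the deficit.* Put

$$F(z)=F_R(z)+F_R(-z),\qquad\Gamma=\Gamma_R\cup(-\Gamma_R),\qquad f=(2F-1)_+.$$

By (11), $f=F=\mathbf 1\{|x_1|\ge R\}$ outside $\Gamma$. Gaussian tail bounds give $\mu^2(\Gamma)\le CR^{-2}e^{-R^2/2}$. By Markov's inequality, $\mathbb P_n(\Gamma)\le CR^{-1}e^{-R^2/2}$ with probability at least $1-1/R$.

A point with $F=0$ must move a distance of at least $c/R$ before $f$ becomes positive. Hence

$$\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho)\le\frac Sn+\mathbb P_n(\Gamma)+(CR\varrho)^p,\qquad\mathcal L^{\mathsf{true}}(f)\ge m-\mu^2(\Gamma).$$

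For $\varrho=n^{-p_\gamma/(2p)}/\log n$, we have $(R\varrho)^p\le CR^{-p}e^{-R^2/2}$. All the error terms are thus $o(\sqrt{m/n})$. By (12), with probability bounded away from zero,

$$\mathcal L^{\mathsf{true}}(f)-\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho)\ge cR^{-1/2}e^{-R^2/2}.$$

The loss $f_n=f/(4R)$ is piecewise affine and $1$-Lipschitz, with values in $[0,1]$. Its gap is at least $cR^{-3/2}e^{-R^2/2}$. Since $n^{-p_\gamma/2}/\log n\asymp R^{-2}e^{-R^2/2}$, the theorem follows for all large odd $R$. $\square$
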